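\documentclass{article}
\usepackage[left=3.4cm,right=3.4cm,top=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\piu}{{\boxplus}}
\newcommand{\meno}{{\boxminus}}
\newcommand{\Si}{S^{\mathrm{int}}}
\newcommand{\Se}{S^{\mathrm{ext}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Resistance Centroids: Targeting in Undirected Social Networks with Guarantees against Every Reply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two strategic agents compete for the average equilibrium opinion of a DeGroot network on a connected, undirected, unweighted graph. The first selects $k$ targets. The second sees them and replies with $\ell\le k$ targets. We show that the first agent can choose its targets from the graph alone, by locally minimizing a sum of effective resistances, and be protected against all replies. We call such a set a resistance centroid.
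When the two agents cannot share a target, a centroid keeps a share of at least $1-\ell/(k+1)$ of the opinion. This is the exact worst-case value for all $k$ and $\ell$. In particular, half of the opinion can be secured on every graph if and only if $k\ge 2\ell-1$.
When the agents act through unit links and the second may block the first by linking to the same nodes, a centroid keeps at least $8/9$ of that share, and it attains the exact worst-case value for $\ell=1$ and for $\ell=k$.
A polynomial-time exchange algorithm achieves these guarantees with $k+1$ replaced by $(k+1)/(1+\varepsilon)$.
The results rest on an extension of Jordan's centroid theorem from trees to irreducible reversible Markov chains: for every initial law there are $k$ states such that no other state is visited before all of them with probability greater than $1/(k+1)$.
\end{abstract}

\section{Introduction}

A standard model of competition for public opinion places two agents with fixed and opposite beliefs in a network whose other members repeatedly average the opinions of their neighbors \cite{DeGroot}. Each of the two has a budget of targets. It either recruits them, so that they adopt its belief (\emph{internal} influence \cite{Yildiz,Vassio,Boyd}), or it links to them (\emph{external} influence \cite{Grabisch,Hunter,Bini}). Most of the theory concerns the best reply to an opponent whose targets are known and never change. The objective is then submodular, so the greedy algorithm is within a factor $1-1/\mathrm{e}$ of the optimum \cite{Yildiz,Hunter,Yi,Boyd}. Hardness results are given in \cite{Yi,Boyd}.

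Bini, Frasca, Ravazzi and Dabbene \cite{Bini} asked what the structure of the graph reveals about good targets, and they solved two extreme cases. On the complete graph the agent with more links prevails, and does best by \emph{blocking}, that is, by linking to the targets of its opponent. On a tree, the best single reply to a single link is found by walking from the opponent's target towards the heavy side of the tree. For other graphs they derived heuristics from these two cases and tested them numerically. Their work raises a basic question. Is there a targeting rule that reads only the graph and has a guarantee on all graphs? Since such a rule does not look at the opponent, its guarantee must hold even when the opponent moves last and replies optimally.

In this paper we give such a rule for connected, undirected, unweighted graphs. Let $R$ be the effective resistance and let $\rho(v)$ be the average resistance from $v$ to the nodes of the graph. The rule is to target a set $A$ of $k$ nodes that minimizes
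\begin{equation}\label{eq:psi}
\Psi(A)=(k+1)\sum_{a\in A}\rho(a)-\sum_{\{a,b\}\subseteq A}R(a,b)
\end{equation}
with respect to exchanges of one node. We prove that an opponent with $\ell$ targets outside $A$ obtains a share of at most $\ell/(k+1)$, under either kind of influence. For $\ell=1$ this is its share on the complete graph, so no topology serves it better. For all $\ell\le k+1$ we show that no rule has a better worst-case guarantee, even on trees of maximum degree three.

We then treat the model of \cite{Bini} itself, where blocking is allowed. Against an opponent with $q\le k$ links outside $A$ and $r$ links inside $A$, the same set keeps a share of at least
\[
\frac{(k+1-q)^2}{(k+1)(k+1-q+2r)}.
\]
This determines the worst-case value within a factor $8/9$ for all budgets, and exactly for $\ell=1$ and $\ell=k$. It also gives a lower bound, valid on all graphs, for the optimum of the targeting problem of \cite{Bini}. That bound is sharp when the opponent has one link.

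The case $k=\ell=1$ is known. Grabisch, Mandel, Rusinowska and Tanimura \cite{Grabisch} analyze the game with one link per player. The formulas of Yi, Castiglia and Patterson \cite{Yi} imply that a node of maximum information centrality, which is a minimizer of $\rho$, secures one half against any single node. Boyd et al.\ \cite{Boyd} study a game with several targets numerically. For larger budgets, the strongest general bound that we know of comes from voting theory. Regard a trajectory of the random walk as a voter who ranks the nodes in the order of first visit. A safe set for internal influence is then a locally stable committee \cite{Aziz}. The results of \cite{JMW,Six,Song}, in the form given in \cite{CRW}, limit the opponent to about $4.91\,\ell/k$, which says nothing unless $k>4.91\,\ell$. For arbitrary rankings the constant cannot be brought below $2$ \cite{JMW}, so our bound has to use the network. Similar first-mover questions are studied for Voronoi games in Euclidean space \cite{deBerg,Maharaj}. Our proofs use the electrical analogy as in \cite{Vassio,Bini}. The idea of selecting points by minimizing an energy with attraction and repulsion is classical, as in weighted Fekete points \cite{SaffTotik} and support points \cite{MakJoseph}. To our knowledge, the connection between \eqref{eq:psi} and the opponent's share is new.

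\paragraph{Paper outline}
Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:centroid} introduces centroids and treats opponents that do not block, and Section~\ref{sec:block} treats those that do. Section~\ref{sec:extremal} constructs extremal graphs and derives the worst-case values. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:end} concludes.

\paragraph{Notation}
Unless stated otherwise, $\G=(\V,\E)$ is a connected, undirected, unweighted graph with $N$ nodes, maximum degree $\Delta$ and Laplacian $L$. We write $e_v$ for a coordinate vector, $\ind$ for the all-ones vector, $\ind_A$ for the indicator of $A\subseteq\V$, and $D_A=\mathrm{diag}(\ind_A)$. We abbreviate $A\cup\{v\}$ and $A\setminus\{a\}$ to $A+v$ and $A-a$. Inequalities between vectors or matrices are entrywise. We set $\mu=\ind/N$. With $\Gamma$ the pseudoinverse of $L$,
\[
R(v,w)=\Gamma_{vv}+\Gamma_{ww}-2\Gamma_{vw},\qquad \rho(v)=\sum_{w\in\V}\mu_wR(v,w).
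\]
Throughout, $1\le k<N$ and $c=1/(k+1)$. We use two standard facts.
\begin{itemize}
\item[(F1)] If $D\ge0$ is diagonal and nonzero, then $L+D$ is symmetric positive definite and $(L+D)^{-1}\ge0$. The entries of this inverse do not increase when $D$ increases.
\item[(F2)] The system $Ly=\eta$ is solvable exactly when $\ind^\top\eta=0$, and the solution is unique up to a constant. If $L\psi=e_v-e_w$, then $\psi_w\le\psi_i\le\psi_v$ for all $i$, and $\psi_v-\psi_w=R(v,w)$ is at most the distance from $v$ to $w$.
\end{itemize}

\section{RTP and its relation to optimal targeting}\label{sec:model}

\subsection{Two models of influence}
The strategic agents $\piu$ and $\meno$ hold the opinions $+1$ and $-1$, and their target sets are $A\neq\emptyset$ and $B$. We describe the equilibrium opinions $\bar x\in[-1,1]^\V$ by the vector $u=(\ind+\bar x)/2$. The \emph{share} of $\piu$ is $S=\mu^\top u$, and the share of $\meno$ is $1-S$. The average opinion, denoted by $F_+$ in \cite{Bini}, equals $2S-1$.

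Under external influence, each strategic agent is joined to each of its targets by one edge of unit weight, and $A$ and $B$ may intersect. The equilibrium satisfies $(L+D_A+D_B)\bar x=\ind_A-\ind_B$, so
\begin{equation}\label{eq:ext}
u=(L+D_A+D_B)^{-1}\ind_A,\qquad \ind-u=(L+D_A+D_B)^{-1}\ind_B .
\end{equation}
We write $\Se(A,B)$ for the resulting share of $\piu$.

Under internal influence, $A$ and $B$ are disjoint, $u=1$ on $A$, $u=0$ on $B$, and $(Lu)_i=0$ at all other nodes. The share of $\piu$ is
\begin{equation}\label{eq:int}
\Si(A,B)=\mathbb{P}_\mu(\tau_A<\tau_B),
\end{equation}
where $\tau_A\ge0$ is the first time at which the random walk started from $\mu$ is in $A$.

\subsection{Robust Targeting Problem}
The Optimal Targeting Problem (OTP) of \cite{Bini}, with no preexisting links of $\piu$, is to maximize $\Se(A,B)$ over $|A|\le k$ for a given $B$. We ask for one set $A$ that is good for all $B$.

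\begin{problem}[Robust Targeting Problem (RTP)]
Given $\G$ and budgets $k$ and $\ell$, find a set $A$ of $k$ nodes that maximizes $\min_{|B|\le\ell}S(A,B)$.
\end{problem}

We consider three versions: internal influence (int), external influence with $B$ disjoint from $A$ as in \cite{Yi} (dis), and external influence with arbitrary $B$ as in \cite{Bini} (ext). Their \emph{worst-case values} $\sigma^{\mathrm{int}}$, $\sigma^{\mathrm{dis}}$ and $\sigma^{\mathrm{ext}}$ are defined by
\[
\sigma(k,\ell)=\inf_{\G:\,N>k}\ \max_{|A|=k}\ \min_{|B|\le\ell}S(A,B).
\]

The usual structure-based rule, which targets the $k$ nodes of highest degree, guarantees nothing. Attach a path of $n$ nodes to a clique of $k+3$ nodes. The rule puts all its targets in the clique. A single target of $\meno$ at distance $\lceil\sqrt n\rceil$ along the path then obtains a share that tends to $1$ as $n\to\infty$.

\section{RTP: Electrical analogy and centroids}\label{sec:centroid}

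\subsection{Resistance centroids}

\begin{definition}
Let $\varepsilon\ge0$. A set $A$ of $k$ nodes is an \emph{$\varepsilon$-centroid} if
\[
\Psi(A-a+v)\ge\Psi(A)-2\varepsilon\qquad\text{for all }a\in A,\ v\notin A .
\]
A $0$-centroid is called a \emph{(resistance) centroid}.
\end{definition}

Centroids exist, since any minimizer of $\Psi$ among the sets of $k$ nodes is one. The coefficient $k+1$ in \eqref{eq:psi} is chosen so that the effect of an exchange is a voltage difference.

\begin{proposition}[Exchanges and voltages]\label{prop:volt}
Let $|A|=k$ and $v\notin A$, and let $y$ solve
\begin{equation}\label{eq:y}
Ly=\mu-c\,\ind_{A+v}.
\end{equation}
Then $\Psi(A-a+v)-\Psi(A)=2(k+1)(y_a-y_v)$ for every $a\in A$. In particular, if $A$ is an $\varepsilon$-centroid, then
\begin{equation}\label{eq:low}
y_v-y_a\le c\,\varepsilon\qquad\text{for every }a\in A.
\end{equation}
\end{proposition}

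\begin{proof}
Let $C=A+v$. Since $|C|=k+1$, the right-hand side of \eqref{eq:y} sums to zero, and we may take $y=\Gamma(\mu-c\ind_C)$. Up to additive terms that do not depend on $w$,
\[
\rho(w)=\Gamma_{ww}-2(\Gamma\mu)_w,\qquad
\sum_{b\in C}R(w,b)=(k+1)\Gamma_{ww}-2(\Gamma\ind_C)_w .
\]
The diagonal entries of $\Gamma$ therefore cancel in
\[
\eta(w):=(k+1)\rho(w)-\sum_{b\in C}R(w,b)=-2(k+1)y_w+\text{const}.
\]
For $w\in C$ we have
\[
\Psi(C-w)=(k+1)\sum_{b\in C}\rho(b)-\sum_{\{b,b'\}\subseteq C}R(b,b')-\eta(w).
\]
Hence $\Psi(C-a)-\Psi(C-v)=\eta(v)-\eta(a)=2(k+1)(y_a-y_v)$.
\end{proof}

Equation \eqref{eq:y} describes a unit current that enters uniformly over the network and leaves in equal parts through $A$ and one newcomer $v$. The set $A$ is a centroid exactly when the newcomer, whoever it is, has the lowest voltage among these $k+1$ nodes.

\subsection{Tree graphs}
Jordan's theorem \cite{Jordan} says that every tree has a node whose removal leaves components with at most $N/2$ nodes. Its well-known extension says that $k$ nodes suffice to leave components with at most $N/(k+1)$ nodes. Centroids are such separators, which explains their name.

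\begin{proposition}[Centroids of a tree]\label{prop:tree}
If $\G$ is a tree and $A$ is a centroid, then every component of $\G-A$ has at most $N/(k+1)$ nodes.
\end{proposition}

\begin{proof}
Let $U$ be a component. For an edge $\{v,a\}$ with $v\in U$ and $a\in A$, let $W_a$ be the side of this edge that contains $a$. Summing \eqref{eq:y} over $W_a$ gives
\[
|W_a|/N-c\,|A\cap W_a|=y_a-y_v\ge0 .
\]
The sets $W_a$ partition $\V\setminus U$, which contains $A$. Thus $1-|U|/N\ge ck=1-c$.
\end{proof}

On a tree, a node recruited by $\meno$ cannot affect anything beyond its own component of $\G-A$. Its share under internal influence is therefore at most $1/(k+1)$. General graphs have no small separators, but the conclusion still holds.

\subsection{General graphs}

\begin{theorem}[Opponents that do not block]\label{thm:free}
Let $A$ be an $\varepsilon$-centroid and let $B\subseteq\V\setminus A$. Then
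\[
\Si(A,B)\ge1-\frac{(1+\varepsilon\Delta)|B|}{k+1},\qquad
\Se(A,B)\ge1-\frac{(1+\varepsilon)|B|}{k+1}.
\]
\end{theorem}

\begin{proof}
First let $B=\{v\}$ and put $p=\ind-u$, so that $\mu^\top p$ is the share of $\meno$. We claim that in both models there are numbers $j_a\ge0$ such that
\begin{equation}\label{eq:two}
\ind_{A+v}^\top\,p=1,\qquad Lp=\sum_{a\in A}j_a(e_v-e_a).
\end{equation}

Under internal influence, $p_v=1$ and $p=0$ on $A$, which gives the first identity. The vector $Lp$ vanishes outside $A+v$, is nonpositive on $A$, and sums to zero. This gives the second identity, with $\sum_aj_a=(Lp)_v\le\Delta$.

Under external influence, \eqref{eq:ext} reads $Lp=(1-p_v)e_v-\sum_{a\in A}p_ae_a$. The entries of $Lp$ sum to zero, so $1-p_v=\sum_{a\in A}p_a$. Both identities follow, with $j_a=p_a$ and $\sum_aj_a\le1$.

Now let $y$ solve \eqref{eq:y}. By \eqref{eq:two}, the symmetry of $L$ and \eqref{eq:low},
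\begin{equation}\label{eq:recip}
\mu^\top p-c=p^\top Ly=y^\top Lp=\sum_{a\in A}j_a(y_v-y_a)\le c\,\varepsilon\sum_{a\in A}j_a .
\end{equation}
This proves both bounds when $|B|=1$.

For general $B$, the share of $\meno$ is at most the sum of the shares that its targets would obtain alone. Under internal influence, this is the union bound for the events $\{\tau_v<\tau_A\}$, $v\in B$. Under external influence, it follows from (F1), which gives
\[
(L+D_A+D_B)^{-1}\ind_B\le\sum_{v\in B}(L+D_A+D_{\{v\}})^{-1}e_v .\qedhere
\]
\end{proof}

On the complete graph every set of $k$ nodes is a centroid and $y_v=y_a$, so by \eqref{eq:recip} a single newcomer obtains exactly $1/(k+1)$. Theorem~\ref{thm:free} says that against a centroid it never obtains more, on any graph.

\begin{corollary}[Centroid theorem for reversible chains]\label{cor:chain}
Consider an irreducible reversible Markov chain on $N$ states with an arbitrary initial law $\mu$. For every $1\le k<N$ there is a set $A$ of $k$ states such that
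\[
\mathbb{P}_\mu(\tau_v<\tau_A)\le\frac1{k+1}\qquad\text{for all }v\notin A.
\]
\end{corollary}

\begin{proof}
Let $(P_{ij})$ be the transition matrix and $\pi$ its stationary law. Let $L$ be the Laplacian with conductances $\pi_iP_{ij}$, $i\ne j$. Define $R$, $\rho$ and $\Psi$ from this $L$ and the given $\mu$, and let $A$ minimize $\Psi$. The proof of Proposition~\ref{prop:volt} and the internal case of \eqref{eq:recip} with $\varepsilon=0$ use neither unit conductances nor the uniformity of $\mu$, so they apply unchanged.
\end{proof}

Reversibility cannot be dropped. On a directed cycle with uniform $\mu$ and $k=1$, the predecessor of the chosen node is visited first with probability $1-1/N$.

\section{RTP: an opponent that blocks}\label{sec:block}

We now allow $\meno$ to link to nodes of $A$. The exchange argument does not cover these links, because $\piu$ cannot move a link to a node that it already targets. Blocking can indeed be more profitable: on a large star, a link to the hub earns almost $2/(k+3)$ whatever $\piu$ does (Proposition~\ref{prop:star}).

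We proceed in two steps. We first show that no link of a centroid carries much current. We then bound the damage caused by blocking such links.

\subsection{Currents through the links of a centroid}
Let $h=(L+D_A)^{-1}\mu$. This is the voltage when a unit current enters according to $\mu$ and leaves through the links of $\piu$, which is grounded. The link at $a\in A$ carries the current $h_a$, and $\sum_{a\in A}h_a=1$.

\begin{proposition}[No link is overloaded]\label{prop:load}
If $A$ is an $\varepsilon$-centroid, then $h_a\le(2+\varepsilon)c$ for every $a\in A$.
\end{proposition}

\begin{proof}
Let $b$ maximize $h$ over $A$, and suppose that $h_b>(2+\varepsilon)c$. Since $\mu_b=1/N\le c$, we have $(Lh)_b=\mu_b-h_b<0$. So $b$ has a neighbor $v$ with $h_v>h_b$, and $v\notin A$ by the choice of $b$.

Let $\varphi$ and $\psi$ solve
\[
L\varphi=\sum_{a\in A}(h_a-c)e_a-c\,e_b,\qquad L\psi=e_b-e_v .
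\]
The first system is solvable because $\sum_{a\in A}h_a=1=(k+1)c$. Since $Lh=\mu-\sum_{a\in A}h_ae_a$, the vector $y=h+\varphi+c\psi$ solves \eqref{eq:y}.

We have $(L\varphi)_b=h_b-2c>0$, so $\varphi$ is not constant. By connectivity, some minimizer $a$ of $\varphi$ has a neighbor that is not a minimizer, and then $(L\varphi)_a<0$. This forces $a\in A-b$ and $h_a<c$. Moreover $\varphi_v\ge\varphi_a$, and (F2) gives $\psi_v-\psi_a\ge-R(b,v)\ge-1$. Therefore
\[
y_v-y_a=(h_v-h_a)+(\varphi_v-\varphi_a)+c(\psi_v-\psi_a)>(1+\varepsilon)c-c=c\,\varepsilon,
\]
which contradicts \eqref{eq:low}.
\end{proof}

\subsection{The cost of being blocked}
The next inequality holds for every nonempty $A$.

\begin{proposition}[Blocking inequality]\label{prop:block}
Let $Q\subseteq\V\setminus A$ and $P\subseteq A$, and put $r=|P|$ and $T=\Se(A,Q)$. If $H>0$ and $h_i\le H$ for all $i\in P$, then
\[
\Se(A,Q\cup P)\ge\frac{T^2}{T+rH}.
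\]
\end{proposition}

\begin{proof}
Put $M=L+D_A+D_Q$ and
\[
u=M^{-1}\ind_A,\qquad z=(M+D_P)^{-1}\ind_A,\qquad w=M^{-1}\mu .
\]
These vectors are nonnegative, $u\le\ind$ by \eqref{eq:ext}, and $w\le h$ by (F1). We have $T=\mu^\top u=\ind_A^\top w>0$ and $\Se(A,Q\cup P)=\mu^\top z$.

Since $P\subseteq A$, we have $(M+D_P)u=\ind_A+D_Pu\le2\cdot\ind_A$. Hence $z\ge u/2$ and $\mu^\top z\ge T/2$, which proves the claim if $rH\ge T$. From now on assume $rH<T$, and put
\[
\alpha=\frac{rH}{T+rH}\in[0,\tfrac12).
\]
Let $d=u-z$. Then $Md=D_Pz$, and the loss due to blocking is
\begin{equation}\label{eq:loss}
\mu^\top d=w^\top Md=\sum_{i\in P}w_iz_i .
\end{equation}

Consider the entrywise minimum $g=\min\{w,Hu\}$. The off-diagonal entries of $M$ are nonpositive. So $(Mg)_i\ge(Mw)_i\ge0$ where $g_i=w_i$, and $(Mg)_i\ge H(Mu)_i\ge0$ where $g_i=Hu_i$. Thus $Mg\ge0$, and
\[
g^\top Mg\le H\,u^\top Mg=H\,\ind_A^\top g\le H\,\ind_A^\top w=HT .
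\]
Since $M$ is positive definite,
\[
0\le\frac1H(Hd-\alpha g)^\top M(Hd-\alpha g)\le\sum_{i\in P}z_i\,(Hd_i-2\alpha g_i)+\alpha^2T .
\]
Adding this to \eqref{eq:loss} and substituting $d_i=u_i-z_i$ gives
\[
\mu^\top d\le\alpha^2T+\sum_{i\in P}z_i\,(w_i+Hu_i-2\alpha g_i-Hz_i).
\]
For $i\in P$, both $w_i$ and $Hu_i$ are at most $H$. Hence
\[
w_i+Hu_i-2\alpha g_i=\max\{w_i,Hu_i\}+(1-2\alpha)g_i\le(2-2\alpha)H .
\]
Each summand is therefore at most $Hz_i(2-2\alpha-z_i)\le H(1-\alpha)^2$. We conclude that
\[
\mu^\top d\le\alpha^2T+(1-\alpha)^2rH=\frac{T\,rH}{T+rH},
\]
and the claim follows from $\mu^\top z=T-\mu^\top d$.
\end{proof}

\begin{theorem}[Arbitrary opponents]\label{thm:block}
Let $A$ be an $\varepsilon$-centroid and put $\kappa=(k+1)/(1+\varepsilon)$. Let $B\subseteq\V$, $q=|B\setminus A|$ and $r=|B\cap A|$. If $q<\kappa$, then
\begin{equation}\label{eq:main}
\Se(A,B)\ \ge\ \frac{(\kappa-q)^2}{\kappa\,(\kappa-q+2r)}\ \ge\ \frac89\Bigl(1-\frac{|B|}{\kappa}\Bigr).
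\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:block} with $Q=B\setminus A$ and $P=B\cap A$. Proposition~\ref{prop:load} allows the choice $H=2/\kappa$, and Theorem~\ref{thm:free} gives $T\ge1-q/\kappa>0$. The first inequality follows because $T^2/(T+rH)$ increases with $T>0$. With $t=\kappa-|B|$, the middle term of \eqref{eq:main} equals
\begin{equation}\label{eq:t}
\frac{(t+r)^2}{\kappa\,(t+3r)} .
\end{equation}
The second inequality now follows from $9(t+r)^2-8t(t+3r)=(t-3r)^2\ge0$.
\end{proof}

On the complete graph, the outcome depends only on the numbers of shared and unshared targets \cite{Bini}. Theorem~\ref{thm:block} shows that these numbers bound the outcome on every graph once $\piu$ targets a centroid. For $\varepsilon=0$, a single link of $\meno$ earns at most $1/(k+1)$ if it does not block, and at most $2/(k+3)$ if it does.

\section{Extremal graphs}\label{sec:extremal}

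\subsection{Combs}
The first family has teeth at geometrically growing distances. As a result, one target of $\meno$ takes almost everything between two consecutive targets of $\piu$.

\begin{proposition}[RTP on combs]\label{prop:comb}
Let $1\le\ell\le k+1$ and $\delta>0$. There is a tree of maximum degree three, with more than $k$ nodes, on which every set $A$ of $k$ nodes admits a reply $B\subseteq\V\setminus A$ with $|B|\le\ell$ and
\[
\max\{\Si(A,B),\Se(A,B)\}\le1-\frac{\ell}{k+1}+\delta .
\]
\end{proposition}

\begin{proof}
Let $m>3k+2$. Take a path on the nodes $1,\dots,m^m$, called the spine. At each junction $s_j=m^j$, $j=1,\dots,m$, attach a path of $m^m$ new nodes, called a tooth. Then $N=(m+1)m^m$.

Given $A$, mark the nearest spine node to each of its elements. At least $m-k$ junctions are unmarked, and the marks divide them into at most $k+1$ runs of consecutive junctions. Add empty runs so that there are exactly $k+1$, and select the $\ell$ longest. Together they contain at least $\ell(m-k)/(k+1)$ junctions. For each selected run $s_i,\dots,s_j$ with $j\ge i+2$, put $b=s_{i+1}$ into $B$.

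Let $p=\ind-u$, in either model, and fix such a run. The node $b$ is the only target of either agent on the segment $[s_i,s_j]$ and its teeth. Hence $p$ is constant on each of these teeth, where it equals its value at the junction, and $p$ is affine on $[s_i,b]$ and on $[b,s_j]$. Under internal influence $p_b=1$. Under external influence, the balance of currents at $b$ gives
\[
1-p_b=\frac{p_b-p_{s_i}}{b-s_i}+\frac{p_b-p_{s_j}}{s_j-b}\le\frac2{m(m-1)}\le\frac1m .
\]
In both cases, for $i<t<j$,
\[
p_{s_t}\ge p_b\,\frac{s_j-s_t}{s_j-b}\ge p_b\Bigl(1-\frac{s_t}{s_j}\Bigr)\ge\Bigl(1-\frac1m\Bigr)^2 .
\]
This covers all but at most two teeth of each selected run. Therefore
\[
\mu^\top p\ge\Bigl(1-\frac1m\Bigr)^2\frac1{m+1}\Bigl(\frac{\ell(m-k)}{k+1}-2\ell\Bigr).
\]
The right-hand side does not depend on $A$ and tends to $\ell/(k+1)$ as $m\to\infty$.
\end{proof}

\subsection{Chains of stars}
In the second family, $\meno$ can announce its targets in advance.

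\begin{proposition}[OTP on chains of stars]\label{prop:star}
Let $k,\ell\ge1$ and $\delta>0$. There are a tree with more than $k$ nodes and a set $B$ of $\ell$ nodes such that every nonempty $A$ with $|A|\le k$ satisfies
\[
\Se(A,B)\le1-\frac{2\ell}{k+3\ell}+\delta .
\]
\end{proposition}

\begin{proof}
Let $n\ge2$. Take hubs $b_1,\dots,b_\ell$ with $n^2$ leaves each, and join consecutive hubs by paths of length $2n$. Let $B$ be the set of hubs and let $p=\ind-u$. Let $k_i$ be the number of nodes of $A$ at distance less than $n$ from $b_i$, so that $\sum_ik_i\le k$.

Fix a hub $b=b_i$. The current that enters $b$ from $\meno$ is $1-p_b$. It leaves as follows.
\begin{itemize}
\item If $b\in A$, the link from $b$ to $\piu$ carries $p_b$.
\item A leaf draws $p_b/2$ if it belongs to $A$, and nothing otherwise.
\item A connecting path with $j$ nodes of $A$ at distances $1,\dots,n-1$ from $b$ draws at most $(j/2+1/n)p_b$.
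\end{itemize}
To verify the last item, hold $p_b$ fixed and ground the midpoint of the path, which can only increase the current. The resistance from $b$ to ground along the path is then $n$ if $j=0$, at least $2-1/n$ if $j=1$, and at least $1$ if $j\ge2$.

There are at most two connecting paths at $b$. Summing the currents gives $1-p_b\le p_b\bigl((k_i+1)/2+2/n\bigr)$, that is,
\[
p_{b_i}\ge\frac{2}{k_i+3+4/n}.
\]
By convexity, the average of these bounds over $i$ is at least $2/(k/\ell+3+4/n)$. All but at most $k$ leaves have the value of their hub, and the fraction of nodes that are leaves tends to $1$. The claim follows for large $n$.
\end{proof}

\subsection{Worst-case values}

\begin{theorem}[Value of RTP]\label{thm:value}
All three worst-case values vanish if $\ell\ge k+1$. For $1\le\ell\le k$,
\[
\sigma^{\mathrm{int}}(k,\ell)=\sigma^{\mathrm{dis}}(k,\ell)=1-\frac{\ell}{k+1},
\]
\[
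\frac89\Bigl(1-\frac{\ell}{k+1}\Bigr)\le\sigma^{\mathrm{ext}}(k,\ell)\le1-\frac{\ell}{k+1}.
\]
Moreover,
\[
\sigma^{\mathrm{ext}}(k,1)=\frac{k+1}{k+3},\qquad \sigma^{\mathrm{ext}}(k,k)=\frac1{k+1},
\]
and if $4\ell\le k+1$, then
\begin{equation}\label{eq:small}
\frac{2\ell}{k+3\ell}\le1-\sigma^{\mathrm{ext}}(k,\ell)\le\frac{2\ell}{k+2\ell+1}.
\end{equation}
Any centroid achieves all the stated lower bounds on the share of $\piu$ simultaneously.
\end{theorem}

\begin{proof}
The upper bounds on the values follow from Propositions~\ref{prop:comb} and~\ref{prop:star}, together with the fact that the values do not increase with $\ell$. Theorems~\ref{thm:free} and~\ref{thm:block} with $\varepsilon=0$ give the lower bounds in the first two displays.

For the remaining bounds we use \eqref{eq:t} with $\kappa=k+1$. If $|B|\le k$, then $t\ge1$ and $r\ge0$ are integers, so $(t+r)^2\ge t+3r$ and the share is at least $1/(k+1)$. If $|B|=1$, then \eqref{eq:t} equals $k/(k+1)$ for $r=0$ and $(k+1)/(k+3)$ for $r=1$, and the latter is never larger. Finally, the derivative of \eqref{eq:t} in $r$ has the sign of $3r-t$. If $4|B|\le k+1$, this is nonpositive for $0\le r\le|B|$. The minimum is then at $r=|B|$ and equals $(k+1)/(k+1+2|B|)$, which gives \eqref{eq:small}.
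\end{proof}

Thus, when targets cannot be shared, $\piu$ can secure a nonnegative average opinion on every graph if and only if $k\ge2\ell-1$. When blocking is allowed, $k\ge2\ell-1$ is still necessary and $k\ge16\ell/7-1$ is sufficient.

The set $B$ in Proposition~\ref{prop:star} does not depend on $A$. The same bounds therefore apply to the OTP, in which $\piu$ knows $B$.

\begin{corollary}[Worst case of OTP]\label{cor:otp}
Let $\sigma^{\mathrm{OTP}}(k,\ell)$ be the infimum of $\max_{1\le|A|\le k}\Se(A,B)$ over all graphs with $N>k$ and all $|B|\le\ell$. Then $\sigma^{\mathrm{OTP}}(k,1)=(k+1)/(k+3)$. If $4\ell\le k+1$, then \eqref{eq:small} holds with $\sigma^{\mathrm{OTP}}$ in place of $\sigma^{\mathrm{ext}}$.
\end{corollary}

\begin{proof}
Clearly $\sigma^{\mathrm{OTP}}\ge\sigma^{\mathrm{ext}}$, and Proposition~\ref{prop:star} gives $\sigma^{\mathrm{OTP}}\le1-2\ell/(k+3\ell)$. Now apply Theorem~\ref{thm:value}.
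\end{proof}

Against one link, knowing where it is and replying optimally gives the same worst-case share as targeting a centroid without that knowledge. When $\ell/k\to0$, the worst-case shares left to $\meno$ by the two approaches are asymptotically equal.

\section{A structure-based algorithm}\label{sec:alg}

All our guarantees require only approximate local optimality of $\Psi$. They can therefore be reached by the exchange procedure in Algorithm~\ref{alg:ex}, which needs neither $B$ nor $\ell$.

\begin{algorithm}[h]
\caption{Centroid Exchange Algorithm for RTP}\label{alg:ex}
\begin{algorithmic}
\REQUIRE graph $\G$, budget $k$, tolerance $\varepsilon>0$
\STATE {\bf Initialization:} compute $R$ and $\rho$; let $A$ be any set of $k$ nodes
\WHILE{some $a\in A$ and $v\notin A$ satisfy $\Psi(A-a+v)<\Psi(A)-2\varepsilon$}
\STATE $A\leftarrow A-a+v$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

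We also compare its output with the best set on the given graph. For this purpose let
\[
\Lambda_\ell(A)=\max_{|B|\le\ell}\bigl(1-\Se(A,B)\bigr)
\]
be the share that $A$ concedes to an optimal reply when blocking is allowed.

\begin{theorem}[Cost and accuracy]\label{thm:alg}
For $0<\varepsilon\le1$, Algorithm~\ref{alg:ex} returns an $\varepsilon$-centroid $A$ after $O\bigl(N^3+k^3N\,\mathrm{diam}(\G)/\varepsilon\bigr)$ arithmetic operations. For all $1\le\ell\le k$,
\[
\frac{\ell}{2k}\le\min_{|A'|=k}\Lambda_\ell(A')\le\Lambda_\ell(A)\le\frac{2(1+\varepsilon)\ell}{k+1}.
\]
In particular, $A$ minimizes $\Lambda_\ell$ within a factor $4(1+\varepsilon)$, for all these $\ell$ at once.
\end{theorem}

\begin{proof}
The resistances are obtained from one pseudoinverse, in $O(N^3)$ operations. Since $0\le R\le\mathrm{diam}(\G)$, the values of $\Psi$ lie in an interval of length at most $2k^2\,\mathrm{diam}(\G)$. So there are at most $k^2\,\mathrm{diam}(\G)/\varepsilon$ exchanges. With $\theta(w)=\sum_{b\in A}R(w,b)$,
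\[
\Psi(A-a+v)-\Psi(A)=(k+1)\bigl(\rho(v)-\rho(a)\bigr)-\theta(v)+\theta(a)+R(v,a).
\]
All candidate exchanges can thus be examined in $O(kN)$ operations. The output is an $\varepsilon$-centroid by the stopping rule.

For the upper bound we use the notation of Theorem~\ref{thm:block} and its proof. Since $T^2/(T+rH)\ge T-rH$, Theorem~\ref{thm:free} and Propositions~\ref{prop:load} and~\ref{prop:block} give
\[
1-\Se(A,B)\le\frac{q+2r}{\kappa}\le\frac{2\ell}{\kappa}.
\]

For the lower bound, let $|A'|=k$ and $w=(L+2D_{A'})^{-1}\mu$. Summing the equations for $w$ gives $\ind_{A'}^\top w=1/2$. Let $B$ consist of $\ell$ nodes of $A'$ with the largest entries of $w$. By \eqref{eq:ext} and (F1),
\[
1-\Se(A',B)=\ind_B^\top(L+D_{A'}+D_B)^{-1}\mu\ge\ind_B^\top w\ge\frac{\ell}{2k}.\qedhere
\]
\end{proof}

For internal influence one runs the algorithm with tolerance $\varepsilon/\Delta$. Theorem~\ref{thm:free} then limits $\meno$ to $(1+\varepsilon)\ell/(k+1)$.

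Theorem~\ref{thm:alg} also limits the role of the topology in the model of \cite{Bini}. If the agent with the larger budget moves first and both play optimally, the share of the second lies between $\ell/(2k)$ and $2\ell/(k+1)$ on every graph, whatever its size, density or degree distribution.

\section{Summary and concluding remarks}\label{sec:end}

We have given a targeting rule that depends only on the effective resistances of an undirected graph and has a guarantee against every reply. On trees it produces balanced separators, and on every graph it holds a single non-blocking target to the share that this target would have on the complete graph. When targets cannot be shared, its guarantee $1-\ell/(k+1)$ is the best possible for all budgets. When blocking is allowed, its guarantee is the best possible for $\ell=1$ and $\ell=k$, and within a factor $8/9$ of the best possible in between.

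We have not determined $\sigma^{\mathrm{ext}}(k,\ell)$ exactly for $1<\ell<k$. In particular, we do not know whether $k=2\ell-1$ links always secure one half against an opponent that may block. The combs of Proposition~\ref{prop:comb} are also very large compared with $k$, and it would be useful to know how much the guarantee improves for a given number of nodes.

\end{document}
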